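# Undecidability of stochastic shortest path problems with analytic associative criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic shortest path problems whose costs in $[0,1)$ are accumulated by $x\circ y=u(u^{-1}(x)+u^{-1}(y))$, where $u:[0,\infty)\to[0,1)$ is a fixed increasing bijection given by an exponential polynomial. If $u$ has a nonreal exponent, then no algorithm finds an optimal first action, even on one fixed graph with suitably chosen fixed costs in which a single probability parameter varies. For every such $u$ we also construct a problem with no left continuous optimal stationary policy, and a problem on which policy iteration never stops and no finite memory policy is optimal. The condition on $u$ is sharp. With real exponents such problems do not exist, and optimal actions can be computed if $u$ is computable and the data are built from a fixed finite set of computable numbers.

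**Keywords:** shortest path problem; Markov decision process; associative criterion; undecidability; interval translation map; policy iteration

## 1. Introduction

In a stochastic shortest path problem with an associative criterion, a controller steers a random walk on a finite graph to a target node. The aim is to minimize the expectation of $Y_1\circ\cdots\circ Y_\tau$, where the $Y_n$ are the costs met on the way. The additive case is classical; see Bertsekas and Tsitsiklis [2].

Ohtsubo [10] treated general associative operators by adjoining the accumulated cost $\lambda$ to the state. He gave an optimality equation, a value iteration and a policy iteration. His Theorem 3.2(iii) asserts that some optimal stationary policy is left continuous in $\lambda$, and in both of his numerical examples policy iteration ends with an exact solution. We ask how far these results can be turned into a finite method.

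Finite methods are known for several nonlinear criteria with nonnegative costs. Liu and Koenig [7] solved the problem for one-switch utilities by backward induction from a level beyond which the accumulated cost no longer affects decisions. Haase and Kiefer [5] showed that optimizing the probability of a Boolean budget constraint is EXPTIME-complete. Balaji et al. [1] proved the same for finding an optimal first action under a horizon written in binary.

Undecidability is known under partial observation (Madani, Hanks and Condon [8]) and with several weight functions (Randour, Raskin and Sankur [12]). For one integer weight of either sign, Piribauer and Baier [11] proved that many problems are at least as hard as the Positivity problem for linear recurrences. They remarked that they knew of no natural undecidable problem for finite Markov decision processes with one weight and one objective.

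We show that undecidability occurs inside Ohtsubo's model, with one nonnegative cost and a fixed bounded, commutative, strictly increasing operator. It occurs for every operator on $[0,1)$ generated by an exponential polynomial with a nonreal exponent. One such criterion is the probability of missing a certain three-phase random deadline. The same operators give counterexamples to the left continuity assertion of [10]. Our constructions use costs whose ratios in the scale $u^{-1}$ are irrational, and we make no claim about commensurable costs.

We store numbers as differences of optimal values and compute with them through the optimality equation, as in [1, 11]. There a computation starts from a boundary, such as the end of the horizon. Here the only signal used is periodic, so a computation started once is restarted in every period and the copies interfere. The main step is to separate them along arbitrarily long orbit segments of the interval translation map of Boshernitzan and Kornfeld [3].

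Section 2 fixes the model. Section 3 proves the failure of left continuity and the undecidability theorem. Section 4 treats policy iteration and shows that, among exponential polynomials, a nonreal exponent is the exact obstruction. Section 5 gives explicit operators.

## 2. Notations and formulation

A *problem* consists of nodes $S=\{1,\dots,K\}$, a finite action set $A$, a finite set of costs in $B=[0,1)$, and probabilities $p^a(j,y|i)$ of moving from $i$ to $j$ at cost $y$. The target $K$ is absorbing with cost $e=0$. A stationary policy is given by a rule $\delta(i,\lambda)\in A$, where $\lambda$ is the cost accumulated so far. As in [10], every stationary policy is required to reach $K$ with probability one.

Let $u:[0,\infty)\to B$ be an increasing bijection, and put
$$x\circ y=u\big(u^{-1}(x)+u^{-1}(y)\big).$$
This operator is associative, has unit $e$, and satisfies $\max(x,y)\le x\circ y<1$. Thus all hypotheses of [10, Theorems 3.2 and 4.1] hold.

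We say that $u$ is of *exponential type* if
$$1-u(w)=\sum_k P_k(w)\exp(\zeta_kw),$$
where the sum is finite, the polynomials $P_k$ are nonzero, and the *exponents* $\zeta_k$ are distinct with negative real parts. It is *computable* if all its coefficients and exponents are computable numbers.

Put $F^\pi(i,\lambda)=E_i^\pi[\lambda\circ Y_1\circ\cdots\circ Y_\tau]$, where $\tau$ is the hitting time of $K$, and $F^*=\inf_\pi F^\pi$. A policy is *optimal* if $F^\pi=F^*$ on $S\times B$. A stationary policy is *left continuous* if, for every $i$ and $\lambda>0$, its rule $\delta(i,\cdot)$ is constant on some interval $(\lambda-\mu,\lambda]$. A policy has *finite memory* if its actions are produced by a deterministic finite automaton reading the transitions.

We call $u^{-1}(y)$ the *length* of an arc of cost $y$. We work in the variable $w=u^{-1}(\lambda)$ and write $V(i,w)=F(i,u(w))$. The operators of [10] become
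$$T^aV(i,w)=\sum_{j,c}p^a(j,u(c)|i)\,V(j,w+c),\qquad TV=\min_aT^aV,$$
and $T^\delta$ applies the action prescribed by $\delta$.

We shall use some standard facts. Every policy reaches $K$ within $K$ steps with probability bounded below, since otherwise some rule $S\to A$ would never leave a set of nontarget nodes. Hence $T^K$ and $(T^\delta)^K$ are contractions on the bounded functions with $V(K,\cdot)=u$. The unique fixed points of $T$ and $T^\delta$ there are $V^*$ and $V^\delta$, and the same holds on any half-line $w\ge t$. In particular, $V^*$ is continuous.

An action $a$ is *optimal at* $(i,w)$ if $T^aV^*(i,w)=V^*(i,w)$. A policy attains the optimal value exactly when it almost surely uses only optimal actions.

We write $\wedge$ and $\vee$ for minimum and maximum, $f^\pm=(\pm f)\vee0$, and $\|\cdot\|$ for the maximum or supremum norm.

## 3. Optimal value and optimal policy

Throughout this section $u$ is of exponential type and has a nonreal exponent. Rescaling $w$ does not change $\circ$, so we may assume that one exponent is $\zeta=\log\rho+2\pi\sqrt{-1}$ with $0<\rho<1$. Put $\sigma(w)=\sin2\pi w$.

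**Lemma 3.1.** *There are random lengths $W_+,W_-$, taking finitely many rational values, and a constant $\kappa>0$ such that*
$$Eu(w+W_+)-Eu(w+W_-)=\kappa\rho^w\sigma(w)\qquad(w\ge0).$$
*Their probabilities are computable if $u$ is.*

**Proof.** The real span of the functions $1-u(\cdot+t)$, with $t\ge0$ rational, is finite dimensional. It is therefore closed under limits of difference quotients, and so under differentiation. A suitable differential operator with constant complex coefficients sends $1-u$ to $\exp(\zeta w)$. Hence $g(w)=\rho^w\sigma(w)$ belongs to the span.

It follows that $(1-\rho)g(w)=g(w)-g(w+1)$ is a linear combination of translates of $u$ whose coefficients sum to zero. Normalizing the positive and the negative coefficients gives the laws of $W_\pm$. Once a basis of translates is fixed, the coefficients come from a nonsingular linear system, whose entries are computable if $u$ is. □

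Let $\alpha=0.311\ldots$ be the root in $(0,1)$ of
$$\alpha^3-\alpha^2-3\alpha+1=0.$$
It is irrational. Put $d_1=\alpha$, $d_2=\alpha^2$ and $c_i=1-d_i$. For a function $f$ on $\mathbb T=\mathbb R/\mathbb Z$ and $c\in\{c_1,c_2,d_1,d_2\}$, define
$$L_cf(x)=\rho^cf(x+c).$$

In this section we consider problems with two actions and of the following form. Two nodes move to $K$ with lengths $W_+$ and $W_-$. All other arcs have rational probabilities and lengths in $\{0,c_1,c_2,d_1,d_2\}$.

A pair of nodes $(i,j)$ *realizes* a continuous function $f$ on $\mathbb T$, with rational *scale* $r>0$, if
$$V^*(i,w)-V^*(j,w)=r\kappa\rho^wf(w)\qquad(w\ge0).$$
Let $\mathcal D$ be the set of functions realized in such problems. An *expression* is formed from variables and members of $\mathcal D$ by rational linear combinations, $\wedge$, $\vee$ and the operators $L_c$.

**Lemma 3.2.**

(i) *$\mathcal D$ contains $\sigma$ and is closed under these operations.*

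(ii) *Given expressions $\Psi_1,\dots,\Psi_n$, there is $\eta_0>0$ such that, for all rational $\eta_1,\dots,\eta_n\in(0,\eta_0)$, the system*
$$f_k=\Psi_k(\eta_1f_1,\dots,\eta_nf_n)\qquad(1\le k\le n)$$
*has a unique bounded solution, and its components belong to $\mathcal D$.*

**Proof.** (i) Lemma 3.1 gives $\sigma\in\mathcal D$. Let $[i,j]_p$ denote a new node that moves to $i$ with probability $p$ and to $j$ otherwise, and put $[i,j]=[i,j]_{1/2}$. Let $i\wedge j$ denote a new node whose first action leads to $i$ and whose second leads to $j$. All these moves have length zero.

Suppose that $(i,j)$ and $(i',j')$ realize $f$ and $f'$. Passing to $([i,K]_p,[j,K]_p)$ multiplies the scale by $p$, so we may assume that both scales equal $r$. Then $(K,K)$ realizes $0$, the pair $(j,i)$ realizes $-f$, and $(i,j)$ realizes $tf$ with scale $r/t$ for rational $t>0$. The pairs
$$([i,i'],[j,j'])\quad\text{and}\quad([i,j']\wedge[j,i'],\ [j,j'])$$
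realize $f+f'$ and $f\wedge f'$ with scale $r/2$. Two new nodes leading to $i$ and $j$ by arcs of length $c$ realize $L_cf$.

(ii) Realize the members of $\mathcal D$ occurring in the expressions with a common scale $r$. Introduce a new pair of nodes for each variable, and treat it as having scale $r$. The constructions in (i) give an output pair for each $\Psi_k$, with a common scale $r\eta_0$. We may take $\eta_0$ so small that each $\eta_0\Psi_k$ has Lipschitz constant less than one, even when every $L_c$ is counted as having norm one. The system then has a unique bounded solution $(f_k)$, which is continuous.

Let each node of the $k$th variable pair move, with length zero, to the corresponding node of the $k$th output pair with probability $\eta_k/\eta_0$, and to $K$ otherwise. Every new cycle passes through such a node, so all policies still reach $K$.

Let $\tilde f_k$ be the difference of optimal values at the $k$th variable pair, divided by $r\kappa$. The optimality equation gives
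$$\tilde f_k=\eta_k\tilde\Psi_k(\tilde f_1,\dots,\tilde f_n).$$
Here $\tilde\Psi_k$ arises from $\Psi_k$ by replacing $L_c$ with translation by $c$, and each given $g\in\mathcal D$ with $\rho^wg(w)$. This system is a contraction on bounded functions on $[0,\infty)$. By positive homogeneity the functions $\eta_k\rho^wf_k(w)$ solve it. They therefore equal $\tilde f_k$. □

Following [3], define $R$ on $\mathbb T=[0,1)$ by
$$R(x)=\begin{cases}x+d_1,&0\le x<1-\alpha,\\ x+d_2\pmod1,&1-\alpha\le x<1,\end{cases}$$
and put $I_n=[1-\alpha^n,1-\alpha^{n+1})$ for $n\ge0$. The self-similarity used in the next proof is due to [3]; see also Bruin and Troubetzkoy [4].

**Lemma 3.3.** *For each $n$ there is $N_n$ such that any $N_n$ consecutive points of an $R$-orbit include a point of $I_n$. Moreover, $I_n$ contains an interval disjoint from $R^{N_n}(\mathbb T)$.*

**Proof.** Any five consecutive points of an orbit meet both $I_0$ and $[1-\alpha,1)$. Using $\alpha^2-1+3\alpha=\alpha^3$, one finds that the first return map to $[1-\alpha,1)$ translates the intervals
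$$[1-\alpha,1-\alpha^2),\qquad[1-\alpha^2,1-\alpha^3),\qquad[1-\alpha^3,1)$$
by $\alpha^2$, $\alpha^3$ and $\alpha^3-\alpha$, respectively. So it equals $\phi R\phi^{-1}$, where $\phi(x)=1-\alpha+\alpha x$. By induction, every orbit enters $[1-\alpha^n,1)$ in bounded time, and the return map to this interval is $\phi^nR\phi^{-n}$. Since $I_n=\phi^n(I_0)$, the first claim follows.

A point of $I_n\cap R^{N_n}(\mathbb T)$ ends an orbit segment that has already visited $I_n$, so it lies in the image of that return map. The image of $R$ misses $[\alpha^2,\alpha)\subset I_0$. Hence $\phi^n([\alpha^2,\alpha))$ is the required interval. □

We need one further construction. Let $g_1,g_2\in\mathcal D$, and let $(t_1,t_2)$ be $(c_1,c_2)$ or $(d_1,d_2)$. Put $\chi=|g_1|\wedge|g_2|$ and $\gamma_i=\eta_i\rho^{t_i}$, with small rational $\eta_i\in(0,1)$.

Call the step from $x$ to $x+t_i$ *allowed* if $g_i(x)>0$. A path with $k$ steps of the first kind and $l$ of the second, ending at $y$, has *weight* $\gamma_1^k\gamma_2^l\chi(y)$. The *path minimum* $H(x)$ is the infimum of the weights of the allowed finite paths from $x$, including the empty path. It satisfies
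$$H=h_0\wedge h_1\wedge h_2,\qquad h_0=\chi,\qquad h_i=2g_i^-+\eta_iL_{t_i}H\quad(i=1,2),\tag{1}$$
because $h_i\ge2\chi$ wherever step $i$ is not allowed. Lemma 3.2(ii), applied with two copies of the variable $H$, gives $H\in\mathcal D$.

The next lemma is the main step.

**Lemma 3.4.** *There are $b,s_1,s_2\in\mathcal D$, with $b\ge0$, such that:*

(i) *at each point at most one of $b,s_1,s_2$ is positive;*

(ii) *for every $n$ there are points $x_0,\dots,x_n$ and indices $i_k\in\{1,2\}$ with*
$$x_k=R(x_{k-1})=x_{k-1}+d_{i_k},\qquad0<b(x_0)\le s_{i_k}(x_k)\qquad(1\le k\le n).$$

**Proof.** *Step 1: construction of towers.* Put
$$g_1=(-\sigma)\vee L_{c_1}\sigma,\qquad g_2=(L_{d_1}L_{c_2}\sigma)\wedge(-L_{c_2}\sigma).$$
These functions are positive exactly on the arcs $(\alpha,1)$ and $(\alpha^2-\alpha,\alpha^2)$, respectively, and vanish only at the endpoints. The arcs are the interiors of the images of the two branches of $R$.

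Form $H$ with $t_i=c_i$. Every allowed step leads to an $R$-preimage. Conversely, if $\chi(x)>0$, then every preimage of $x$ is reached by an allowed step.

The multiplicative group $G$ generated by $\rho,\rho^{d_1},\rho^{d_2}$ has finite rank. We can therefore choose $\eta_1,\eta_2$ among the reciprocals of large primes so that $\gamma_1^k\gamma_2^l\notin G$ for all integer pairs $(k,l)\ne(0,0)$. At each point $\chi$ agrees with one of four functions $g|\sigma(\cdot+t)|$ with $g\in G$. Sinusoids of different amplitudes agree at only finitely many points of $\mathbb T$. Hence each equation
$$\chi(x+t)=\gamma_1^k\gamma_2^l\chi(x+t'),\qquad t,t'\in\mathbb Zd_1+\mathbb Zd_2,\quad(k,l)\ne(0,0),$$
has finitely many solutions.

Call $x$ *generic* if it solves none of these equations. All but countably many points are generic, and genericity is preserved by adding $\pm d_i$. Taking $t=t'=0$ shows that $\chi>0$ at generic points.

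An allowed path from $x$ is a reversed $R$-orbit, so it is determined by its step counts $(k,l)$. Distinct allowed paths from a generic point thus have distinct weights. If $H(x)>0$, there are only finitely many allowed paths from $x$. Consequently,
$$x\text{ generic and }H(x)>0\ \Longrightarrow\ \text{exactly one }h_j(x)\text{ equals }H(x).\tag{2}$$

Put $s_j=\min_{l\ne j}h_l-h_j$ for $j=0,1,2$. At most one $s_j$ is positive at any point. A *tower* of height $n$ over the base $x_0$ is a sequence $x_0,\dots,x_n$ with
$$s_0(x_0)>0,\qquad x_k=x_{k-1}+d_{i_k},\qquad s_{i_k}(x_k)>0.$$
For $i=1,2$, the inequality $s_i(x)>0$ forces $g_i(x)>0$, so every tower is an $R$-orbit. By (2), the lightest path from a generic point with $H>0$ is a tower read backwards.

*Step 2: the heights are unbounded.* By Lemma 3.3, a generic orbit visits $I_n$ at arbitrarily late times $k$. At such a visit $H\le\|\chi\|(\gamma_1\vee\gamma_2)^k$. Hence $H$ has a zero in the closure of $I_n$.

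On the other hand, $I_n$ contains a generic point outside $R^{N_n}(\mathbb T)$. This point has finitely many allowed paths, all of positive weight, so $H$ is positive there. Thus the open set $\{H>0\}$ has a boundary point in the closure of every $I_n$, and its boundary is infinite.

Suppose that all towers had height at most $N$. Then
$$H(x)\ge\min_{k,l\ge0,\ k+l\le N}\gamma_1^k\gamma_2^l\chi(x+kc_1+lc_2)$$
at all generic points of $\{H>0\}$, and by continuity on the closure of this set. The right side would vanish at every boundary point. But it has only finitely many zeros, a contradiction.

*Step 3: choice of $b$.* Let $\Omega$ be the Borel set of points that are bases of towers of every height. The last point of a tower determines the whole tower, including its height, because at most one $s_j$ is positive at each point. Therefore $R^k$ is injective on $\Omega$, and the sets $R^k(\Omega)$ are pairwise disjoint. Since $R^k$ is a piecewise translation, they all have the same Lebesgue measure. So $\Omega$ is a null set.

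Let $H'$ be the path minimum for $g_i'=L_{d_i}s_i$ and $t_i=d_i$, and put $b=s_0^+\wedge H'$. Then (i) holds.

Fix $n$. The bases of towers of height $n$ form a nonempty open set, so we can choose a generic such base $x_0\notin\Omega$. The paths from $x_0$ that are allowed for $H'$ are exactly the towers over $x_0$, and there are finitely many of them.

At each point $x$ of these towers $H(x)>0$, since $H(x_0)=\chi(x_0)$ and $H(x_k)=\gamma_{i_k}H(x_{k-1})$. By (1), $h_i(x+d_i)\ge\gamma_iH(x)>0$ for both $i$. It follows from (2) that $s_i(x+d_i)\ne0$. Thus all these paths have positive weight for $H'$, and $b(x_0)>0$. Finally, stopping the path at $x_{k-1}$ gives
$$b(x_0)\le H'(x_0)\le|g'_{i_k}(x_{k-1})|\le s_{i_k}(x_k).\qquad\square$$

We now run a counter machine [9] along the towers, using a version of the usual piecewise linear simulation (cf. [1, 6]). A configuration with state $q$ and counters $m_1,\dots,m_r$ is coded by a vector with one block for each state. Block $q$ is $(1,2^{-m_1},\dots,2^{-m_r})$, and the other blocks are zero. Every code has norm one.

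Define a map $\Phi$ by adding the following contributions of the blocks $z=(z_0,\dots,z_r)$. Minima with a scalar are taken coordinatewise.

- For "increase counter $j$ and go to $q'$", send $z$, with $z_j$ halved, to block $q'$.
- For "if counter $j$ is zero go to $q'$, otherwise decrease it and go to $q''$", put $t=(2z_j-z_0)^+$. Send $z\wedge t$ to block $q'$ and $z'\wedge(z_0-t)$ to block $q''$, where $z'$ is $z$ with $z_j$ doubled.
- For a halting state, leave $z$ in its block.

Then $\Phi$ is positively homogeneous, its coordinates are expressions, and it maps each code to the code of the next configuration. The input $m$ is placed in the first counter, and the other counters start at zero. We write $\xi^k$ for the code at time $k$.

**Lemma 3.5.** *For each counter machine and each input there are nonnegative functions $o_q\in\mathcal D$, indexed by the states, such that:*

(i) *$o_q\equiv0$ if the machine never visits $q$;*

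(ii) *for each $n$ there is an $R$-orbit $x_0,\dots,x_n$ on which $o_q(x_k)>0$ exactly when $q$ is the state at time $k$.*

**Proof.** For a small rational $\eta\in(0,1/2)$, Lemma 3.2 gives a vector $X$ of functions in $\mathcal D$ and a function $v\in\mathcal D$ with
$$X=b\,\xi^0+\sum_{i=1}^2\big((U_i\wedge s_i^+)\vee(-s_i^+)\big),\qquad U_i=L_{c_i}\Phi(\eta X),$$
$$v=b+\sum_{i=1}^2\big(L_{c_i}(\eta v)\wedge(s_i-\|U_i\|)^+\big).$$
Here $\|U_i\|$ is taken pointwise. With $X$ fixed, the second equation is a contraction that preserves nonnegativity, so $v\ge0$. Put $o_q=v\wedge X_{q,0}^+$, where $X_{q,0}$ is the leading coordinate of block $q$.

(i) Suppose that $v(x)>0$. By Lemma 3.4(i) there are two cases. Either $b(x)>0$ and $X(x)=b(x)\xi^0$, or there is an $i$ with $s_i(x)>\|U_i(x)\|$, and then
$$X(x)=\eta\rho^{c_i}\Phi(X(x-d_i)),\qquad v(x-d_i)\ge v(x)/\eta.$$
Since $v$ is bounded, the second case cannot repeat for ever. Thus $X(x)$ is a positive multiple of some $\xi^k$, which proves (i).

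(ii) Take the orbit of Lemma 3.4(ii). We claim that $v(x_k)>0$ and $X(x_k)=\theta_k\xi^k$ with $0<\theta_k\le b(x_0)$. This holds for $k=0$. If it holds for $k-1$, then $U_{i_k}(x_k)=\theta_k\xi^k$, where
$$\theta_k=\eta\rho^{c_{i_k}}\theta_{k-1}<b(x_0)\le s_{i_k}(x_k).$$
The two equations now give the claim for $k$, and (ii) follows. □

We can now prove the two main results.

**Theorem 3.1.** *Let $u$ be of exponential type with a nonreal exponent. Then there is a problem with two actions that has no left continuous optimal stationary policy.*

**Proof.** Take a machine that repeats two phases for ever. In the first it increases counter 1 and then transfers its content to counter 2. In the second it transfers the content back. Let $Q_1$ and $Q_2$ be the disjoint sets of states used by the two phases, and put
$$f=\sum_{q\in Q_1}o_q-\sum_{q\in Q_2}o_q.$$
Both phases become arbitrarily long. By Lemmas 3.3 and 3.5(ii), $f$ takes both signs on every $I_n$.

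Let $(i,j)$ realize $f$. At the node $i\wedge j$, only the first action is optimal where $f(w)<0$, and only the second where $f(w)>0$. Thus no optimal rule is constant on a left neighbourhood of $\lambda=u(1)$. □

**Remark.** Theorem 3.1 contradicts the left continuity claimed in [10, Lemma 3.2 and Theorem 3.2(iii)]. The argument there overlooks that two continuous functions may cross infinitely often near a point. The existence of an optimal stationary policy is unaffected. In our example the effect needs the infinite horizon, since every finite horizon value is piecewise analytic in $w$ on bounded intervals.

**Theorem 3.2.** *Let $u$ be of exponential type with a nonreal exponent. There are problems $\Gamma_m$, $m\ge1$, with two actions and a common starting node, such that:*

(i) *all $\Gamma_m$ have the same graph and the same costs, and they differ only at two nodes, where the process continues with probability $2^{-m}$ and otherwise moves to $K$;*

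(ii) *all lengths and probabilities are computable if $u$ is;*

(iii) *no algorithm returns, for every $m$, an optimal action at the starting node of $\Gamma_m$ with $\lambda=e$.*

**Proof.** Fix a counter machine that, on input $m$, simulates the $m$th program on input $m$. It halts in state $q_1$ if the program returns $1$, halts in $q_2$ if the program returns anything else, and otherwise runs for ever.

For a small rational $\eta'>0$, the solutions of $\bar o_l=o_{q_l}+L_{d_1}(\eta'\bar o_l)$, $l=1,2$, belong to $\mathcal D$. They satisfy
$$\bar o_l(0)=\sum_{k\ge0}(\eta'\rho^\alpha)^k\,o_{q_l}(k\alpha).$$
The points $k\alpha$ are dense in $\mathbb T$, and $o_{q_l}$ is continuous and nonnegative. By Lemma 3.5, $\bar o_l(0)>0$ exactly when the machine halts in $q_l$.

Let $(i,j)$ realize $\bar o_1-\bar o_2$, and start at $i\wedge j$. If the $m$th program returns $1$ on input $m$, then action 1 is not optimal in $\Gamma_m$. If it returns $2$, then action 2 is not optimal. So every program fails on its own index, which proves (iii).

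The input enters the equations only through the coordinate $2^{-m}b$ of $b\,\xi^0$. If $(i',j')$ realizes $b$, then $([i',K]_{2^{-m}},[j',K]_{2^{-m}})$ realizes $2^{-m}b$ with the same scale. The rest of the construction, including the numbers $\eta_0$, depends only on the scales and on the form of the expressions. This proves (i), and (ii) follows from Lemma 3.1. □

**Remark.** For computable data, value iteration computes $V^*$ to any prescribed accuracy, so nonoptimality of an action can always be confirmed in finite time. Deciding optimality is therefore $\Pi^0_1$-complete when $u$ is computable and has a nonreal exponent.

## 4. Policy iteration method

The policy iteration of [10] chooses $\delta_{n+1}$ with $T^{\delta_{n+1}}V^{\delta_n}=TV^{\delta_n}$, and it stops exactly when $\delta_n$ is optimal. We let it start from any rule independent of $\lambda$, as in the examples of [10]. It keeps the current action when that action attains the minimum, and otherwise takes the first minimizing action. As usual,
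$$V^{\delta_{n+1}}\le TV^{\delta_n}\le V^{\delta_n},\tag{3}$$
and the second inequality is strict wherever the action changes.

**Lemma 4.1.** *Let $u$ be of exponential type with a nonreal exponent. There is a problem with six nodes on which policy iteration never stops and, from one of the nodes, no finite memory policy attains the optimal value for $\lambda=e$.*

**Proof.** We use the normalization of Section 3. The two actions at node 1 lead, with length zero, to nodes 2 and 3. At each of the nodes $2,\dots,5$ the following two moves have probability $1/2$.

| Node | First move | Second move (length 0) |
|---|---|---|
| 2 | to $K$, length $W_+$ | to 4 |
| 3 | to $K$, length $W_-$ | to 5 |
| 4 | to 4, length $\alpha$ | to 1 |
| 5 | to 5, length $\alpha$ | to 3 |

For a rule $\delta$, let $f^\delta$ and $z^\delta$ be $V^\delta(1,w)-V^\delta(3,w)$ and $V^\delta(2,w)-V^\delta(3,w)$, each divided by $\kappa\rho^w$. Then
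$$z^\delta=\tfrac12\sigma+Jf^\delta,\qquad Jf(w)=\sum_{k\ge0}2^{-k-2}\rho^{k\alpha}f(w+k\alpha).$$
We have $f^\delta=z^\delta$ where $\delta$ chooses node 2, and $f^\delta=0$ elsewhere. For the optimal values, $f^*=z^*\wedge0$.

These equations are monotone contractions, both before and after the division by $\kappa\rho^w$. Hence $f^*$ and $z^*$ are continuous with period one, and $f^\delta\ge f^*$. Since $\|J\|<1/2$, we get $\|f^*\|\le1$ and $\|Jf^*\|<1/2$. So $z^*$ takes both signs.

Call $\delta$ *defective* if $f^\delta-f^*$ is bounded below by a positive constant on all $w$ whose fractional part lies in some open arc. Both rules independent of $\lambda$ are defective, because $z^*$ takes both signs.

Let $\delta$ be defective. Rotation by $\alpha$ enters the arc within a bounded number of steps, so $z^\delta\ge z^*+3\varepsilon$ everywhere, for all small $\varepsilon>0$. The improved rule therefore chooses node 3 on an arc where $-2\varepsilon<z^*<-\varepsilon$, and it is again defective. Thus no iterate is optimal.

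Finally, start at node 4. After $k$ loops the process may enter node 1 with $w=k\alpha$. The action then taken by a finite automaton is eventually periodic in $k$. But $z^*(k\alpha)$ takes both signs along every infinite arithmetic progression. So the automaton takes a nonoptimal action with positive probability. □

The converse direction is a turnpike argument of the kind used in [7].

**Lemma 4.2.** *Let $u$ be of exponential type with real exponents. For every problem, policy iteration stops, there is a left continuous optimal stationary policy, and a finite memory policy attains the optimal value for $\lambda=e$.*

**Proof.** For a rule $d:S\to A$, each function $T^aV^d(i,w)$ has the form $Eu(w+W)$ for a random length $W$. Differences of such functions are exponential polynomials with real exponents. Hence there is $t$ such that each of the finitely many differences
$$T^aV^d(i,\cdot)-T^{a'}V^d(i,\cdot)\tag{4}$$
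has constant sign, possibly zero, on $[t,\infty)$. By induction every iterate $\delta_n$ is independent of $w$ on this half-line. By (3) no rule recurs there after a change. So after at most $|A|^K$ steps we have $V^{\delta_n}=TV^{\delta_n}$ on $[t,\infty)$. Thus $V^{\delta_n}=V^*=V^d$ there, for some $d$.

Let $c>0$ be a lower bound for the positive lengths. Suppose that $V^{\delta_n}=V^*$ on $[t',\infty)$, which then remains true for all later iterates. For $w\in[t'-c,t')$ with $w\ge0$, every arc either leaves $w$ unchanged or enters $[t',\infty)$. The later values at $w$ therefore depend only on the current rule at $w$. By (3), they become optimal within $|A|^K$ further steps. Finitely many repetitions reach $w=0$, so the iteration stops.

On $[t'-c,t']$, the function $V^*(i,\cdot)$ is a minimum, over the rules $S\to A$, of fixed linear combinations of $u$ and of translates $V^*(j,\cdot+c')$ with $c'\ge c$. By downward induction it has finitely many pieces on $[0,t]$, each given by a function analytic on a neighbourhood of the closed piece.

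Consequently $[0,t]$ splits into finitely many intervals on whose interiors the sets of optimal actions are constant. By continuity, an action optimal on such an interior is also optimal at the right endpoint. Together with $d$ on $(t,\infty)$, this gives a left continuous optimal policy. Only finitely many sums of lengths lie in $[0,t]$, so from $w=0$ this policy needs only finite memory. □

**Theorem 4.1.** *For $u$ of exponential type, the following are equivalent.*

(i) *All exponents of $u$ are real.*

(ii) *Every problem has a left continuous optimal stationary policy.*

(iii) *For every problem and starting node, a finite memory policy attains the optimal value for $\lambda=e$.*

(iv) *Policy iteration, with the conventions above, stops on every problem.*

*If $u$ is computable, these are also equivalent to:*

(v) *For every finite set $\Theta$ of computable reals, there is an algorithm that finds an optimal action at a given node, with $\lambda=e$, for all problems whose lengths lie in $\Theta$ and whose probabilities are given as rational expressions in the elements of $\Theta$.*

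**Proof.** The equivalence of (i)–(iv) follows from Theorem 3.1 and Lemmas 4.1 and 4.2. For computable $u$, Theorem 3.2 shows that (v) implies (i).

Assume (i), and let $u$ be computable. Let $\mathbb K$ be the field generated by $\Theta$, the coefficients of the $P_k$, and the numbers $\exp(\zeta_kc)$ with $c\in\Theta$. The ideal of rational polynomial relations among these generators has a finite basis, which we build into the algorithm. Equality in $\mathbb K$ is then decidable. So is the order, since the generators are computable.

For the random lengths $W$ in the proof of Lemma 4.2, conditioning on the first step gives nonsingular linear systems over $\mathbb K$ for the numbers $E[W^l\exp(\zeta_kW)]$, successively in $l$. We can therefore write down the functions (4) and find their leading nonzero terms. This yields a rational threshold $t$ and a rule $d$ with $V^*=V^d$ on $[t,\infty)$.

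Only finitely many sums of lengths lie below $t$, and at every sum of lengths the values of $u$ and $V^d$ belong to $\mathbb K$. What remains is a finite decision process with terminal costs in $\mathbb K$. It is solved exactly by comparing its finitely many stationary policies. □

## 5. Numerical examples

We first perturb one of the operators listed in [10].

**Example 5.1.** For $0<\varepsilon\le1/5$, let
$$u(w)=1-4^{-w}(1+\varepsilon\sin2\pi w).$$
Its derivative is positive, since $\log4>\frac15\sqrt{(\log4)^2+4\pi^2}$. Hence $\circ$ is real analytic. Let $W_+=1/2$, and let $W_-$ be $0$ or $1$ with probabilities $1/3$ and $2/3$. Then
$$Eu(w+W_+)-Eu(w+W_-)=\varepsilon\,4^{-w}\sin2\pi w.$$
Thus Theorems 3.1 and 3.2 hold with all probabilities rational and all lengths in
$$\{0,\ \tfrac12,\ 1,\ \alpha,\ \alpha^2,\ 1-\alpha,\ 1-\alpha^2\}.$$
As $\varepsilon\to0$, the operator converges uniformly to $x+y-xy$. This is the multiplicative-additive operator of [10] with $L=1$, which satisfies all five conditions of Theorem 4.1.

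The second example is a routing problem with a deadline.

**Example 5.2.** Let $u$ be the distribution function of an unobserved deadline that is independent of the process. The criterion is then the probability of not reaching the target before the deadline.

Let the deadline pass cyclically through three exponential phases of rate one, and let it expire with probability $7/8$ at the end of each round. Its Laplace transform is
$$\frac7{8(1+s)^3-1}.$$
So $u$ is of exponential type, with exponents $-1/2$ and $(-5\pm\sqrt{-3})/4$. By Theorem 3.2, no algorithm finds an optimal first action for this fixed deadline.

A phase-type deadline with at most two phases and no atom at zero has only real exponents, because a real $2\times2$ matrix with nonnegative off-diagonal entries has real eigenvalues. For computable deadlines, three is therefore the least number of phases for which condition (v) of Theorem 4.1 can fail.
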